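\documentclass{amsproc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}

\begin{document}

\title{Converse theorems for transformations of polynomial ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kuijlaars showed that polynomial ensembles are preserved by Gaussian rank one modifications, by Gaussian extensions, and by products with truncated unitary matrices. We ask whether any other input gives a determinantal output. Let $X$ be an $n\times n$ Hermitian random matrix, $n\ge2$, whose eigenvalues have a joint density and sufficiently light tails (a bounded spectrum is enough). After $k\le n+1$ rank one modifications, or after any number of extensions, the eigenvalues are determinantal only if those of $X$ are a polynomial ensemble. For every $k\geq n+2$ we construct a bounded $X$ for which the statement on rank one modifications fails. The exponential rates in the two tail conditions are optimal. The same threshold holds for truncated unitary matrices, provided that the singular values of $X$ have a density and all negative moments.
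\end{abstract}

\maketitle

\section{Polynomial ensembles}

For a vector valued function $g=(g_1,\dots,g_r)$ we write
\[ [g](x_1,\dots,x_r)=\det\big[g_i(x_j)\big]_{i,j=1}^r . \]
The curve $\gamma(x)=(1,x,\dots,x^{r-1})$ gives the Vandermonde determinant $\Delta=[\gamma]$. The number $r$ will be clear from the context.

A system of $n$ random real points is a \emph{polynomial ensemble} \cite{KS} if its joint density is $\Delta(x)[f](x)$, for real functions with $\int(1+|x|)^{n-1}|f_i(x)|\,dx<\infty$. It is a \emph{biorthogonal ensemble} if the density is $[g](x)[h](x)$, with all $g_ih_j$ integrable. It is \emph{determinantal} if there is a measurable kernel $\mathcal K:\R^2\to\C$ such that, for every $r\geq1$, the $r$-point correlation function is $\det[\mathcal K(x_i,x_j)]_{i,j=1}^r$ almost everywhere. We put no condition on the symmetry or the rank of $\mathcal K$. Polynomial ensembles are biorthogonal, and biorthogonal ensembles are determinantal \cite{Bor}.

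Kuijlaars \cite{Kui} gave several operations on a random matrix $X$ that turn one polynomial ensemble into another. Their main use is that the resulting matrix $Y$ has a determinantal spectrum. One may therefore hope to improve these results by admitting a larger class of matrices $X$, for instance other biorthogonal ensembles, and asking only that $Y$ be determinantal. We show that for light tails no such improvement exists in a certain range of the parameters, and that it does exist outside this range.

\section{Known transformations and their converses}

\subsection{Three transformations}
Throughout, $n\ge2$ and $k\geq1$, and the auxiliary random matrices are independent of $X$ and of each other.
\begin{itemize}
\item[(A)] \emph{Rank one modifications.} Here $X$ is $n\times n$ Hermitian and $Y=X+v_1v_1^*+\dots+v_kv_k^*$, where the $v_i$ are standard complex Gaussian vectors.
\item[(B)] \emph{Extensions.} Here $X$ is $n\times n$ Hermitian and $Y=\left(\begin{smallmatrix}X&V\\V^*&H\end{smallmatrix}\right)$, where $V$ is an $n\times k$ complex Ginibre matrix and $H$ is a $k\times k$ GUE matrix with density proportional to $e^{-\tr H^2/2}$.
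\item[(C)] \emph{Products with a truncation.} Here $X$ is $l\times n$ and $Y=TX$, where $T$ is the $(n+\nu)\times l$ corner of an $m\times m$ Haar unitary matrix, $n\le l\le m$, $\nu\geq0$, and $k=m-n-\nu$.
\end{itemize}
By the spectrum we mean the eigenvalues in (A) and (B), and the $n$ squared singular values in (C). Propositions 5.1 and 6.2 of \cite{Kui}, applied $k$ times, and Theorem 2.2 of \cite{Kui} (see also \cite{KKS}) give the following.

\begin{theorem}\label{known}
In each of {\rm(A), (B), (C)}, if the spectrum of $X$ is a polynomial ensemble, then so is the spectrum of $Y$.
\end{theorem}

\subsection{Statement of results}
In our main result nothing is assumed about the algebraic form of the law of $X$.

\begin{theorem}\label{converse}
Suppose that the spectrum of $X$ has a joint density, and assume
\begin{itemize}
\item in case {\rm(A)}, that $k\le n+1$ and $\E\big[e^{\tr X}\|X\|^M\big]<\infty$ for all $M\ge0$;
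\item in case {\rm(B)}, that $\E\big[e^{\tr X^2/2}\|X\|^M\big]<\infty$ for all $M\ge0$;
\item in case {\rm(C)}, that $k\le n+1$, that is, $m\le 2n+\nu+1$, and that $\E\|(X^*X)^{-1}\|^{M}<\infty$ for all $M\geq0$.
\end{itemize}
Then the spectrum of $Y$ is determinantal if and only if the spectrum of $X$ is a polynomial ensemble.
\end{theorem}

The moment condition in (A) holds if $X$ is bounded above or has Gaussian tails. The bound on $k$ is sharp for every $n$.

\begin{theorem}\label{large}
In cases {\rm(A)} and {\rm(C)}, let $k\ge n+2$. There is an $X$, whose spectrum has a bounded density and lies in a compact subinterval of $(0,\infty)$, such that the spectrum of $Y$ is a biorthogonal ensemble, while neither spectrum is a polynomial ensemble.
\end{theorem}

The next result shows that the exponents $\tr X$ and $\frac12\tr X^2$ in Theorem \ref{converse} cannot be multiplied by any constant less than one.

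\begin{theorem}\label{tails}
Let $k\geq1$ and $\delta>0$. In case {\rm(A)} let $p_0$ be the Laguerre density proportional to $\Delta(x)^2\prod e^{-x_i}$ on $(0,\infty)^n$. In case {\rm(B)} let $p_0$ be the GUE density proportional to $\Delta(x)^2\prod e^{-x_i^2/2}$. There is an $X$ whose spectrum has a density between $(1-\delta)p_0$ and $(1+\delta)p_0$, such that the spectrum of $Y$ is a biorthogonal ensemble, while neither spectrum is a polynomial ensemble.
\end{theorem}

The paper \cite{Kui} also treats principal submatrices and products with Ginibre matrices. These have no converse even for bounded $X$, see Proposition \ref{others}.

\subsection{Earlier work and overview}
The forward direction has been developed much further since \cite{Kui}. Correlation kernels were transformed in \cite{CKW,Kie}. The added or multiplied matrix was generalized to ensembles of derivative type, also called P\'olya ensembles, in \cite{KR,FKK}, and biorthogonal ensembles of derivative type were studied in \cite{CZ}. The weights that define P\'olya ensembles of Hermitian matrices are characterized in \cite[Theorem 2.9]{FKK}. These works start from a structured input. We know of no earlier result that deduces the structure of $X$ from the determinantal property of $Y$.

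Our proof rests on the following observation. Up to a weight, the density of $Y$ is nearly a polynomial in those eigenvalues that lie far to the right. If the density is a product of two determinants, then this polynomial dependence has to be shared between the factors. For small $k$ one factor is then forced to be a Vandermonde determinant.

Section \ref{sec:dens} describes the transition densities, and Section \ref{sec:prod} obtains the two factors. There we use a closedness theorem of Chatterjee, Ghosh, Gurjar and Raj \cite{CGGR}, and an argument with Sylvester's identity of a kind familiar from the principal minor problem \cite{AV}. The Vandermonde factor is found in Sections \ref{sec:low} and \ref{sec:crit}, and Section \ref{sec:back} completes the proof of Theorem \ref{converse}. The counterexamples are in Section \ref{sec:ex}.

\section{Transition densities}\label{sec:dens}

\subsection{A common form}
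In case (C) we replace both spectra by their reciprocals. This preserves determinantal processes, and it preserves polynomial ensembles because $\Delta(1/x)=\pm\Delta(x)\prod x_i^{1-n}$. The spectrum of $Y$ has $N=n+d$ points, and we set
\[
\begin{array}{llll}
\text{(A)}& d=0,& u(x)=e^{x},& w(y)=e^{-y},\\
\text{(B)}& d=k,& u(x)=e^{x^2/2},& w(y)=e^{-y^2/2},\\
\text{(C)}& d=0,& u(x)=x^{n+\nu},& w(y)=y^{-m}.
\end{array}
\]
In (C) we put $u=w=1$ on $(-\infty,0]$, where there is no spectrum. Let $\W=\{x\in\R^n:x_1<\dots<x_n\}$. For $x\in\W$ define
\[ \kappa_x(y)=\big(1,y,\dots,y^{d-1},(y-x_1)_+^{k-1},\dots,(y-x_n)_+^{k-1}\big),\qquad K_x=\frac{[\kappa_x]}{\Delta(x)}, \]
where $y_+^0$ is the indicator of $y>0$. Given the spectrum $x$ of $X$, the spectrum of $Y$ has density
\begin{equation}\label{trans}
c\prod_{i=1}^nu(x_i)\prod_{j=1}^Nw(y_j)\;\Delta(y)K_x(y),
\end{equation}
with $c$ independent of $x$. In case (C) this is \cite[Theorem 2.1]{KKS} in the reciprocal variables. In cases (A) and (B) with $k=1$ it is recalled in \cite[Section 5 and Theorem 6.1]{Kui}. When steps are composed, the intermediate weights and Vandermonde determinants cancel. What remains is the identity
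\begin{equation}\label{integ}
[1,\phi_1,\dots,\phi_r](y_0,\dots,y_r)=\int_{y_0<s_1<y_1<\dots<s_r<y_r}[\phi_1',\dots,\phi_r'](s)\,ds,
\end{equation}
with $y_0=-\infty$ in case (A). This gives \eqref{trans} for every $k$.

Put $\xi_j=x_{j-d}$, with $\xi_j=-\infty$ for $j\le d$ and $\xi_j=+\infty$ for $j>N$, and let
\[ J_j(x)=(\xi_j,\xi_{j+k}),\qquad j=1,\dots,N. \]
By \eqref{integ}, for increasing $y$ the determinant $[\kappa_x](y)$ is a positive multiple of the volume of the interlacing chains from $x$ to $y$. Thus $\Delta(y)K_x(y)\geq0$, and we have the Schoenberg--Whitney condition \cite{SW}
\begin{equation}\label{SW}
\Delta(y)K_x(y)>0\quad\text{if the $y_j$ are distinct and } y_j\in J_j(x)\text{ for all } j.
\end{equation}

Let $p$ be the symmetric density of the spectrum of $X$, and let $\mu$ be the measure $p(x)\prod u(x_i)\,dx$ on $\W$. The moment conditions of Theorem \ref{converse} imply that \emph{all moments of $\mu$ are finite}, and we assume this until the end of Section \ref{sec:back}. The density of $Y$ is proportional to $P(y)\prod w(y_j)$, where
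\[ F(y)=\int K_x(y)\,d\mu(x),\qquad P(y)=\Delta(y)F(y). \]
Let $\Sigma\subset\W$ be the support of $\mu$, and let
\[ \Omega=\bigcup_{x\in\Sigma}(\xi_1,\xi_N). \]
Since $\mu$ has a density, no coordinate is constant on a nonempty relatively open subset of $\Sigma$.

\begin{lemma}\label{overlap}
Let $x\in\Sigma$ and $j<N$. There are $x',x''\in\Sigma$, arbitrarily close to $x$, with $J_j(x')\cap J_{j+1}(x'')\neq\emptyset$.
\end{lemma}
\begin{proof}
For $k\ge2$ take $x'=x''=x$. For $k=1$ choose them with $\xi''_{j+1}<\xi'_{j+1}$.
\end{proof}

\subsection{Eigenvalues far to the right}
Let $\kappa_x^*(t)$ be $\kappa_x(t)$ with the subscripts $+$ removed. It is a polynomial in $t$ of degree at most $k-1$. For $y\in\R^{N-r}$ and $t\in\R^r$ put
\[ K_x(y;t)=\frac{\det[\kappa_x(y_1),\dots,\kappa_x(y_{N-r}),\kappa_x^*(t_1),\dots,\kappa_x^*(t_r)]}{\Delta(x)}, \]
\[ F(y;t)=\int K_x(y;t)\,d\mu(x),\qquad P(y;t)=\Delta(y,t)F(y;t). \]
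These are polynomials in the variables after the semicolon, and they vanish if $r>k$.

\begin{lemma}\label{asym}
For almost every $y$, the coefficients of $K_x(y;\cdot)$ are $\mu$-integrable. For almost every $(y,t)\in\R^{N-r}\times[1,2]^r$ and every $M$,
\[ P(y,\lambda t)-P(y;\lambda t)=O(\lambda^{-M})\qquad\text{as }\lambda\to\infty\text{ through the integers.} \]
\end{lemma}
\begin{proof}
Since \eqref{trans} is a probability density in cases (A) and (B), the integral of $\Delta K_x$ over $[-2,2]^N$ is bounded for $x\in[-1,1]^n$. Fix $L_0\geq1$ and put $L=L_0+\|x\|$. By homogeneity the integral over $[-2L,2L]^N$ is at most $CL^C$.

For $t\in[L,2L]^r$ we have $K_x(y;t)=K_x(y,t)$. Hence every coefficient of the polynomial $t\mapsto\Delta(y,t)K_x(y;t)$ has norm at most $CL^C$ in $L^1([-L_0,L_0]^{N-r},dy)$. This gives the first claim.

Only points $x$ with $x_n\geq\lambda$ contribute to the difference in the second claim. Its norm in $L^1([-L_0,L_0]^{N-r}\times[1,2]^r)$ is therefore at most $C\int_{x_n\ge\lambda}L^C\,d\mu$, which decays faster than any power of $\lambda$. Multiply by $\lambda^M$ and sum over $\lambda$.
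\end{proof}

\section{Products of two determinants}\label{sec:prod}

An antisymmetric function of $r$ variables is \emph{decomposable} if it has the form $[g]$. This is equivalent to the Pl\"ucker relation
\begin{equation}\label{Pl}
\sum_{j=0}^r(-1)^j\,\Phi(y_1,\dots,y_{r-1},z_j)\,\Phi(z_0,\dots,\widehat{z_j},\dots,z_r)=0 .
\end{equation}
The equivalence also holds in the almost everywhere sense. Indeed, fix a typical $z=(z_1,\dots,z_r)$ with $\Phi(z)\ne0$. Then \eqref{Pl} says that $\Phi$, as a function of any one variable, lies in the span of the $r$ functions $\Phi(z_1,\dots,z_{i-1},\cdot,z_{i+1},\dots,z_r)$. By antisymmetry $\Phi$ is a multiple of their determinant.

We say that $g$ is of \emph{Vandermonde type} on a set if $g(s)=\phi(s)L\gamma(s)$ there, for a scalar function $\phi$ and an invertible matrix $L$.

\subsection{Three algebraic lemmas}

\begin{lemma}\label{rank}
Let $H$ be a square matrix indexed by a finite set $E$, whose principal minors of size greater than $N$ vanish. Call $i\neq j$ adjacent if $\det H_{S\cup i}\det H_{S\cup j}\ne0$ for some set $S\subset E\setminus\{i,j\}$ of size $N-1$. If this graph is connected and $|E|\geq2$, then $H$ has rank $N$.
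\end{lemma}
\begin{proof}
Let $Z$ be the diagonal matrix of variables $z_i$, let $z_S=\prod_{i\in S}z_i$, and put
\[ f=\det(I+ZH),\qquad A_{ij}=\sum_{S}z_S\det H_{(i,S),(j,S)} . \]
These polynomials are affine in each variable, $f$ has degree $N$, and $A_{ii}=\partial_if$ has degree $N-1$. The top homogeneous part $f_N$ of $f$ involves every variable. It is irreducible, since its factors are homogeneous in disjoint sets of variables, and adjacent indices must belong to the same factor.

The $A_{ij}$ are borderings of the determinant $f$. Sylvester's identity gives
\[ A_{ii}A_{jj}-A_{ij}A_{ji}=f\,\partial_i\partial_jf,\qquad f\mid A_{ij}A_{jl}-A_{il}A_{jj}. \]
Let $i,j$ be adjacent through $S$. By the first relation, $A_{ij}A_{ji}$ has degree at most $2N-2$ and contains the monomial $z_S^2$. So both factors contain $z_S$, and both have degree $N-1$.

Next suppose that $A_{ij}$ and $A_{jl}$ have degree at most $N-1$, and that $A_{il}$ has larger degree. By the second relation, $f_N$ divides the top part of $A_{il}A_{jj}$. This is impossible, as neither factor involves all the variables.

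By connectedness, all $A_{ij}$ have degree at most $N-1$. Hence all borderings of a nonzero principal minor of size $N$ vanish, and the rank is $N$.
\end{proof}

For a finite set $E$, let $\mathcal H(E)$ consist of the arrays $([g](S)[h](S))_{S\subset E,\,|S|=N}$ with $g,h:E\to\C^N$. The next lemma is due to \cite{CGGR}. We include a short proof.

\begin{lemma}\label{closed}
The set $\mathcal H(E)$ is Zariski closed.
\end{lemma}
\begin{proof}
It is constructible, so it suffices to show that it is closed in the usual topology. Take a convergent sequence in $\mathcal H(E)$. Write each term as $(a_Sb_S)$ with $a,b$ decomposable and $\|a\|^2+\|b\|^2$ minimal. We may rescale $g(e)$ and $h(e)$ by reciprocal factors, so minimality gives $\sum_{S\ni e}|a_S|^2=\sum_{S\ni e}|b_S|^2$ for all $e\in E$. In particular $\|a\|=\|b\|$.

If these norms were unbounded, normalization and a limit would give decomposable unit vectors $a,b$ with the same equalities and with $a_Sb_S=0$ for all $S$. The base polytopes of their matroids would then meet, although the matroids have no common base. This contradicts Edmonds' theorem \cite{Edm} that the intersection of two base polytopes has integer vertices. So the factors converge along a subsequence.
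\end{proof}

\begin{lemma}\label{cross}
Let $\T\subset\R$ be infinite, and let $a,b,c:\T\to\C^r$ satisfy $[a][b]=\Delta\,[c]\neq0$ at all tuples of distinct points. Then $a$ or $b$ is of Vandermonde type on an infinite subset of $\T$. If $c=\gamma$, then both are of Vandermonde type on all of $\T$.
\end{lemma}
\begin{proof}
We may assume $r\geq2$. Take distinct points $s_1,\dots,s_{r-2},t_1,\dots,t_4$, and put $a_{ij}=[a](s,t_i,t_j)$. By the three term Pl\"ucker relation,
\[ \lambda_a:=\frac{a_{12}a_{34}}{a_{13}a_{24}}\qquad\text{satisfies}\qquad 1-\lambda_a=\frac{a_{14}a_{23}}{a_{13}a_{24}}. \]
Hence $\lambda_a\lambda_b=\lambda_\gamma\lambda_c$ and $(1-\lambda_a)(1-\lambda_b)=(1-\lambda_\gamma)(1-\lambda_c)$. It follows that $\{\lambda_a,\lambda_b\}=\{\lambda_\gamma,\lambda_c\}$. If $c=\gamma$, then always $\lambda_a=\lambda_b=\lambda_\gamma$.

In general $(\lambda_a-\lambda_\gamma)(\lambda_b-\lambda_\gamma)=0$. Pass to an infinite subset of $\T$ for which the points $(t,a(t),b(t))$ are Zariski dense in an irreducible variety $V$. After clearing denominators, we have a product of two polynomials that vanishes on the irreducible variety $V^{r+2}$. So one factor vanishes identically, say $\lambda_a=\lambda_\gamma$.

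Put $\theta=[a]/\Delta$. The identity $\lambda_a=\lambda_\gamma$ says that $\theta(S,t)/\theta(S,t')$ is unchanged when one point of the $(r-1)$-set $S$ is replaced. Thus this ratio has the form $\phi(t)/\phi(t')$, and $[a]=C\Delta\prod\phi(t_j)$. Cramer's rule now gives $a=\phi L\gamma$.
\end{proof}

\subsection{Factorization on a sample}
To avoid null sets we use two independent random sequences. The set $\D$ consists of independent standard normal points, and $\T$ of independent uniform points in $[1,2]$. Almost surely $\D$ is dense, the points of $\D\cup\T$ are algebraically independent over $\mathbb Q$, and tuples of distinct points avoid any countable family of null sets fixed in advance. We use this without further mention.

\begin{proposition}\label{factor}
Suppose that the spectrum of $Y$ is determinantal. Almost surely there are $g,h:\D\cup\T\to\C^N$ such that
\begin{equation}\label{gh}
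P(y;t)=[g](y,t)\,[h](y,t)\qquad\text{for } y\in\D^{N-r},\ t\in\T^r,\ 0\le r\le N.
\end{equation}
\end{proposition}
\begin{proof}
We first show that $(P(S))_S\in\mathcal H(E)$ for every finite $E\subset\D$. Let $\alpha=\inf_{x\in\Sigma}\xi_1$. Since $P$ vanishes if one of its arguments is at most $\alpha$, we may assume $E\subset(\alpha,\infty)$. Choose $x\in\Sigma$ with $\xi_1<\min E$ and with no coordinate in $E$. Then every point of $E$ lies in some $J_j(x)$.

Enlarge $E$ by distinct new points $z_j\in\D\cap J_j(x)$ for $j\le N$, and $z_j'\in\D\cap J_j(x')\cap J_{j+1}(x'')$ for $j<N$. Here $x',x''$ come from Lemma \ref{overlap}, and they are so close to $x$ that $z_i\in J_i(x')\cap J_i(x'')$ for all $i$.

Let $H$ be the matrix of the correlation kernel on the enlarged set. Its principal minors of size $N$ are proportional to $P\prod w$, and the larger ones vanish. By \eqref{SW}, every old point is adjacent to some $z_j$, and $z_j'$ is adjacent to $z_j$ and $z_{j+1}$. So $H$ has rank $N$ by Lemma \ref{rank}, and its principal minors of size $N$ have the form $[g][h]$. This proves the claim.

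Since the claim holds almost surely, it holds for Lebesgue almost every finite set $E$. In particular it holds for $E=E'\cup\lambda E''$, with finite $E'\subset\D$, $E''\subset\T$ and $\lambda\in\mathbb N$. Take a polynomial that vanishes on $\mathcal H(E)$, and evaluate it at the array of the numbers $P(y;\lambda t)$. The result is a polynomial in $\lambda$, and it tends to $0$ by Lemma \ref{asym}. Hence it vanishes at $\lambda=1$. By Lemma \ref{closed}, the equations \eqref{gh} are solvable on every finite subset of $\D\cup\T$.

These countably many equations thus generate a proper ideal in a polynomial ring with countably many variables. The quotient by a maximal ideal containing it is a field of countable dimension over $\C$, and so equals $\C$. This gives a common solution.
\end{proof}

We are free to interchange $g$ and $h$, to rescale $g(s)$ and $h(s)$ by reciprocal factors, and to replace $(g,h)$ by $(Lg,L'h)$ when $\det L\det L'=1$.

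\section{The case $k<N$}\label{sec:low}

This section covers (B), and also (A) and (C) with $k<n$.

\begin{proposition}\label{low}
If $k<N$ and \eqref{gh} holds, then $g$ or $h$ is of Vandermonde type on $\D\cap\Omega$.
\end{proposition}
\begin{proof}
Put $r=N-k$. For $x\in\Sigma$, let $\B(x)$ be the set of $y\in\D^r$ with distinct coordinates $y_j\in J_j(x)$. An antisymmetric polynomial in $k$ variables, of degree less than $k$ in each, is a multiple of $\Delta$. Therefore
\begin{equation}\label{top}
P(y;t)=R(y)\,\Delta(t)^2\prod_{i=1}^k\prod_{j=1}^r(t_i-y_j).
\end{equation}
By taking $t$ large in \eqref{SW}, we see that $K_x(y;t)/\Delta(t)$ has a sign independent of $x$, and is nonzero for $y\in\B(x)$. Hence $R\neq0$ on $\B(x)$.

\emph{Step 1: one factor takes all the terms $t_i-y_j$.}
Fix $x\in\Sigma$ and distinct points $s_1,\dots,s_{k-1},t,t'\in\T$. Where $R(y)\neq0$, put
\[ \rho(y)=\frac{[g](y,s,t)}{[g](y,s,t')},\qquad\sigma(y)=\frac{[h](y,s,t)}{[h](y,s,t')},\qquad\beta(v)=\frac{t-v}{t'-v}. \]
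Then $\rho(y)\sigma(y)=C\prod_j\beta(y_j)$ by \eqref{top}.

Let $z$ be obtained from some $y\in\B(x)$ by deleting a coordinate. Since $P(z;s,t,t')=0$, one of $[g](z,s,t,t')$ and $[h](z,s,t,t')$ vanishes. If the first vanishes, the three term Pl\"ucker relation shows that $\rho(z,v)$ does not depend on $v$. If the second vanishes, the same holds for $\sigma(z,v)$. As $\beta$ is injective, exactly one of the two occurs. We put $\epsilon(z)=0$ in the first case and $\epsilon(z)=1$ in the second, so that
\[ \rho(z,v)=C_z\,\beta(v)^{\epsilon(z)}. \]

Let $\epsilon_j(y)$ be the value of $\epsilon$ after deleting $y_j$. It does not depend on $y_j$. Change $y_i$ to $y_i'$ and $y_j$ to a new point $y_j'$, in the two possible orders, and compare the resulting changes of $\rho$. The ratios $\beta(y_i')/\beta(y_i)$ and $\beta(y_j')/\beta(y_j)$ are multiplicatively independent. So $\epsilon_j$ does not depend on $y_i$ either, and it is constant on $\B(x)$.

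Let $j<r$ and $y\in\B(x)$. Take $x',x''$ as in Lemma \ref{overlap} with $y\in\B(x')\cap\B(x'')$, so that the constants $\epsilon_i$ are the same for $x,x',x''$. Pick a new point $v\in\D\cap J_j(x')\cap J_{j+1}(x'')$. Replacing $y_j$ by $v$ gives an element of $\B(x')$, from which we delete $y_{j+1}$. Replacing $y_{j+1}$ by $v$ gives an element of $\B(x'')$, from which we delete $y_j$. The two results coincide, so $\epsilon_{j+1}=\epsilon_j$.

Thus all $\epsilon_j$ have a common value $\epsilon$. If $\epsilon=0$ then $\rho$ is constant on $\B(x)$, and if $\epsilon=1$ then $\sigma$ is. By its definition, $\epsilon$ depends only on $x$ and the unordered set $\{s_1,\dots,s_{k-1},t,t'\}$. For fixed $s$, the conditions ``$\rho$ is constant'' and ``$\sigma$ is constant'' are equivalence relations on the pairs $t,t'$. Every pair of distinct points satisfies exactly one of them, so all pairs satisfy the same one. Hence $\epsilon$ is unchanged when one point of the set is replaced, and it depends only on $x$.

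\emph{Step 2: this factor is of Vandermonde type.}
Suppose that $\epsilon=1$, and fix $y^0\in\B(x)$. For $y\in\B(x)$, the ratio $[h](y,t)/[h](y^0,t)$ does not depend on $t\in\T^k$. The two functions
\[ [g](y^0,t)\Big/\prod_{i,j}(t_i-y^0_j)\qquad\text{and}\qquad[h](y^0,t)/R(y^0) \]
of $t$ are decomposable, and their product is $\Delta(t)^2$. By Lemma \ref{cross} and \eqref{top}, there are nowhere vanishing functions $A$ and $\phi$ with
\[ [g](y,t)=A(y)\,\Delta(t)\prod_i\phi(t_i)\prod_{i,j}(t_i-y_j),\qquad y\in\B(x),\ t\in\T^k. \]

Now let $s\in\T^{k-1}$ have distinct coordinates, and consider the linear form $\ell_{y,s}(v)=\det[g(y_1),\dots,g(y_r),g(s_1),\dots,g(s_{k-1}),v]$. For $t\in\T$ it sends $g(t)$ to $C_{y,s}\,\phi(t)\pi_{y,s}(t)$, where $C_{y,s}\neq0$ and
\[ \pi_{y,s}(t)=\prod_j(t-y_j)\prod_i(t-s_i). \]
Each root ranges over an infinite set, so the $\pi_{y,s}$ span all polynomials of degree less than $N$. It follows that $g=\phi L\gamma$ on $\T$, with $L$ invertible, and that $\ell_{y,s}\circ L$ is a nonzero multiple of the coefficient vector of $\pi_{y,s}$.

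With $y_j$ held fixed, the $\pi_{y,s}$ span the polynomials of degree less than $N$ that vanish at $y_j$. Since $\ell_{y,s}(g(y_j))=0$, the vector $g(y_j)$ is a multiple of $L\gamma(y_j)$.

If some other point of $\Sigma$ had $\epsilon=0$, then $h$ would also be of Vandermonde type on $\T$, with nonvanishing scalar factor. Then $P(\,;t)\neq0$ for distinct $t_1,\dots,t_N\in\T$, which is false because $N>k$. So $\epsilon=1$ for all $x\in\Sigma$. The matrix $L$ is determined up to a scalar by the values of $g$ on $\T$. Finally, every point of $\Omega$ lies in $J_j(x)$ for some $x\in\Sigma$ and $j\le r$. This proves the proposition.
\end{proof}

\section{The cases $k=n$ and $k=n+1$}\label{sec:crit}

Here $d=0$ and $k\geq n$. Division by $\Delta(x)$ turns the rows of the determinant in $K_x(y;t)$ into divided differences of order at most $n-1\le k-1$. So the coefficients of $K_x(y;\cdot)$ are polynomially bounded in $x$ and $y$, and those of $F(y;\cdot)$ are continuous in $y$.

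The coefficient of $t_1^{k-1}t_2^{k-2}\cdots t_r^{k-r}$ in $K_x(y;t)$ is obtained, up to a nonzero constant, by replacing the last $r$ columns by $(1)_i,(x_i)_i,\dots,(x_i^{r-1})_i$. We call it the leading coefficient.

\begin{lemma}\label{diag}
Let $d=0$, $k\ge n$ and $y\in\Omega$. Then the polynomial $F(y;y,t_3,\dots,t_n)$ is not identically zero.
\end{lemma}
\begin{proof}
Subtract the first column from the second. The leading coefficient in $t_3,\dots,t_n$ of $\Delta(x)K_x(y;y,t)$ is then a nonzero constant times
\[ \det\big[1,x_i,\dots,x_i^{n-3},(y-x_i)_+^{k-1},(x_i-y)_+^{k-1}\big]_{i=1}^n. \]
Apply \eqref{integ} $n-2$ times. Up to a nonzero constant, we get the integral of $(y-s_1)_+^{k-n+1}(s_2-y)_+^{k-n+1}$ over the interlacing chains from $x$ down to a pair $s_1<s_2$. This is nonnegative, and it is positive if $x_1<y<x_n$.
\end{proof}

\begin{proposition}\label{crit}
If $d=0$, $k\in\{n,n+1\}$ and \eqref{gh} holds, then $g$ or $h$ is of Vandermonde type on $\D\cap\Omega$.
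\end{proposition}
\begin{proof}
The polynomial $F(\,;t)$ in $n$ variables is nonzero, since its leading coefficient is a nonzero multiple of $\mu(\W)$. It is antisymmetric and has degree at most $n$ in each variable. Every $n$-vector in a space of dimension $n+1$ is decomposable, so
\[ F(\,;t)=[\tilde h](t)=\Delta(t)\tau(t), \]
where $\tilde h$ is a polynomial curve. The symmetric polynomial $\tau$ is constant for $k=n$, and it is affine in each variable for $k=n+1$.

Put $\tilde g=\gamma$. By Lemma \ref{cross}, after shrinking $\T$ and normalizing, we may assume that $g=\tilde g$ and $h=\tilde h$ on $\T$. The curves $\tilde g$ and $\tilde h$ do not vanish on $\D$, and each spans $\C^n$ on every infinite set. The equations \eqref{gh} now extend to polynomial identities in $t$. We abbreviate a list of columns $\tilde g(t_j)$ by $\tilde g(t)$.

\emph{Step 1: two kinds of points.}
For $y\in\D\cap\Omega$ and $t=(t_2,\dots,t_n)$ we have
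\begin{equation}\label{one}
\Delta(y,t)F(y;t)=\det[g(y),\tilde g(t)]\,\det[h(y),\tilde h(t)].
\end{equation}
By Lemma \ref{diag}, the left side is divisible by $t_2-y$ but not by its square. Hence exactly one of $g(y)\wedge\tilde g(y)$ and $h(y)\wedge\tilde h(y)$ is zero. After rescaling, either $g(y)=\tilde g(y)$ or $h(y)=\tilde h(y)$. We say that $y$ is of the first or the second kind accordingly.

\emph{Step 2: the kind is locally constant.}
Let $y$ be of the first kind and $y'$ of the second, and let $t=(t_3,\dots,t_n)$. Writing out the four products of determinants, we find
\[ P(y,y';t)\,P(\,;y,y',t)=P(y;y',t)\,P(y';y,t). \]
Division by $\Delta(y,y',t)^2$ gives
\[ F(y,y';t)\,F(\,;y,y',t)=-F(y;y',t)\,F(y';y,t). \]
If both kinds accumulated at some $y_0\in\Omega$, we would get $0=-F(y_0;y_0,t)^2$ in the limit, contrary to Lemma \ref{diag}. So the kind is constant on each component of $\Omega$.

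\emph{Step 3: $\Omega$ is an interval.}
Suppose that a component $\Omega_1$ lies to the left of another component, and let $y'$ be a point of $\D$ in the latter. We may assume that $\Omega_1$ is of the first kind, since this step treats $\tilde g$ and $\tilde h$ symmetrically.

Let $y\in\D\cap\Omega_1$. Only those $x\in\Sigma$ with $x_1<y$ contribute to $P(y,\dots)$, and they satisfy $x_n\le\sup\Omega_1$. Hence $P(y,y';t)=P(y;y',t)$. For large distinct $t_j$ this equals $P(y,y',t)$, which is positive by \eqref{SW}. Thus
\begin{multline*}
\det[\tilde g(y),g(y'),\tilde g(t)]\,\det[h(y),h(y'),\tilde h(t)]\\
=\det[\tilde g(y),\tilde g(y'),\tilde g(t)]\,\det[h(y),\tilde h(y'),\tilde h(t)]\not\equiv0 .
\end{multline*}

If $y'$ is of the second kind, we cancel the second factors. Then $\tilde g(y)\wedge(g(y')-\tilde g(y'))=0$ for infinitely many $y$. So $g(y')=\tilde g(y')$, which is a contradiction.

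If $y'$ is of the first kind, we cancel the first factors. Then all $h(y)$ with $y\in\D\cap\Omega_1$ are parallel to the nonzero vector $h(y')-\tilde h(y')$. So $P(y_1,y_2;t)\equiv0$ for $y_1,y_2\in\D\cap\Omega_1$. However, since $x_n$ is not locally constant on $\Sigma$, some $x\in\Sigma$ has $x_n\in\Omega_1$. For distinct $y_1,y_2\in\Omega_1$ to the right of this $x_n$, and large distinct $t_j$, we have $P(y_1,y_2;t)=P(y_1,y_2,t)>0$. This is again a contradiction.

\emph{Step 4: conclusion.}
All points of $\D\cap\Omega$ are now of one kind. If it is the first, we are done. Otherwise $h=\tilde h$ on $\D\cap\Omega$, and it suffices to show that $\tau$ is a product of the form $C\prod\phi(t_j)$, since then $\tilde h=\phi L\gamma$. This is clear for $k=n$, so let $k=n+1$. By \eqref{one},
\begin{equation}\label{div}
F(y;t)=\tau(y,t)\det[g(y),\gamma(t)],\qquad y\in\D\cap\Omega,\ t=(t_2,\dots,t_n).
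\end{equation}

Let $\bar x$ be the mean of $\frac1n\sum x_i$ with respect to $\mu/\mu(\W)$. It lies in $\Omega$, because $\Omega$ is an interval. The polynomial $F(y;t)/\Delta(t)$ has degree at most two in each $t_j$. Its coefficient of $\prod t_j^2$ is a nonzero constant times the $\mu$-integral of the divided difference of $(y-\cdot)_+^n$ at $x_1,\dots,x_n$. This divided difference has a fixed sign, and it is nonzero for $y>x_1$. Therefore $F(y;t)\neq0$ whenever $y$ is near $\bar x$ and the $t_j$ are large and distinct.

The divided difference of $(y-\cdot)^n$ is $\pm(ny-\sum x_i)$. The same computation for $F(\,;y,t)$ thus shows that $\tau(y,t)/\prod t_j\to C(y-\bar x)$ as all $t_j\to\infty$, with $C\ne0$. So the zero $y(t)$ of the affine function $\tau(\cdot,t)$ tends to $\bar x$. If $y(t)$ were not constant on the set of large increasing $t$, it would take a value in the dense set $\D$. Then \eqref{div} would give $F(y(t);t)=0$, which we have excluded. Hence $\tau(\bar x,\cdot)\equiv0$, and by symmetry $\tau=C\prod_{j=1}^n(t_j-\bar x)$.
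\end{proof}

\section{Proof of Theorem \ref{converse}}\label{sec:back}

One direction follows from Theorem \ref{known}. Conversely, suppose that the spectrum of $Y$ is determinantal. By Propositions \ref{factor}, \ref{low} and \ref{crit}, almost surely one factor of $P$ is of Vandermonde type on $\D\cap\Omega$. So $F=P/\Delta$ is decomposable there. It follows that, for almost every $s\in\Omega^d$, the function $F(s,\cdot)$ of $n$ variables satisfies \eqref{Pl} almost everywhere on $\Omega^{2n}$.

Let $\Phi(x)=p(x)\prod u(x_i)/\Delta(x)$, an antisymmetric function on $\R^n$. For a test function $\psi$,
\[ (-1)^k\int\kappa_x(y)\psi^{(k)}(y)\,dy=(k-1)!\,\big(0,\dots,0,\psi(x_1),\dots,\psi(x_n)\big). \]
For almost every $s$, the function $F(s,\cdot)$ is locally integrable where its arguments are distinct from each other and from $s$. Since the sign of $K_x$ does not depend on $x$, Fubini's theorem applies there and gives
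\[ \partial_1^k\cdots\partial_n^kF(s,\cdot)=((k-1)!)^n\,\Delta(s)\,\Phi \]
in the sense of distributions.

Each of the $2n$ variables occurs exactly once in each term of \eqref{Pl}. We may therefore differentiate $k$ times in every variable, and we find that $\Phi$ satisfies \eqref{Pl} almost everywhere on $\Omega^{2n}$. Every coordinate of a point of $\Sigma$ lies in $\Omega$ or is an endpoint of one of its countably many components. So $\Phi$ vanishes almost everywhere outside $\Omega^n$, and \eqref{Pl} holds almost everywhere on $\R^{2n}$.

Thus $\Phi$ is decomposable, and $p=C\Delta\,[f]$ with the real functions
\[ f_i(x)=\Phi(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_n)/u(x), \]
for a typical $z$ with $\Phi(z)\neq0$. The function $f_i(x)\prod_{j\ne i}(x-z_j)$ is a multiple of a section of $p$, and so it is integrable. Hence $(1+|x|)^{n-1}f_i(x)$ is integrable away from the $z_j$. A second choice of $z$, with different coordinates, gives functions with the same span, which removes this restriction. So $p$ is a polynomial ensemble. \qed

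\section{Counterexamples}\label{sec:ex}

We choose $F$ first and then compute $X$. Let $F$ be a finite linear combination of determinants $[\phi]$. If $d=0$, suppose that every component of $\phi$ is the $k$-fold integral from $-\infty$ of a locally bounded function that vanishes on a left half-line. If $d=k$, suppose that the first $k$ components are $1,\dots,y^{k-1}$ and that the others are smooth. Let $\Phi$ be the same linear combination of the $n\times n$ determinants formed from the $k$th derivatives of the last $n$ components. Repeated use of \eqref{integ} gives
\[ F(y)=C\int_{\W}K_x(y)\,\Delta(x)\Phi(x)\,dx,\qquad C>0. \]
If $\Delta\Phi/\prod u(x_i)$ is nonnegative and integrable, we normalize it and take it as the density of the spectrum of $X$. Then $Y$ has density proportional to $\Delta F\prod w(y_j)$. If the continuous function $F$ is not decomposable, then the spectrum of $Y$ is not a polynomial ensemble. By Theorem \ref{known}, neither is that of $X$.

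We will use a standard fact. The sum of two nonzero decomposable $n$-vectors is decomposable only if their two subspaces meet in dimension at least $n-1$.

\subsection{More than $n+1$ steps}

\begin{proof}[Proof of Theorem \ref{large}]
Since $k\ge n+2$, we can choose $\theta_0$ with
\[ \frac{n\pi}{k-1}<2\theta_0<\pi . \]
Let $V$ be the real space of the functions $\Real\big(r(\theta)e^{i(k-1)\theta}\big)$, where $r$ is a complex polynomial of degree less than $n$. Every $v\in V$ satisfies
\[ \sum_{j=0}^n\binom nj\,v\Big(\theta+\frac{j\pi}{k-1}\Big)=0 . \]
So if $v\geq0$ on $[-\theta_0,\theta_0]$, then $v$ vanishes on an interval, and $v=0$. Consider the functionals $v\mapsto\int qv$, with $q$ smooth and strictly positive on $[-\theta_0,\theta_0]$. They form a convex cone in $V^*$ that lies in no closed half-space through $0$, so they fill $V^*$. In particular, some such $q$ is orthogonal to $V$.

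Put $b=\tan\theta_0$, and for $x=\tan\theta\in[-b,b]$ define
\[ \eta_j(x)=q(\theta)\,\theta^{j-1}\cos^{k+1}\theta,\qquad j=1,\dots,n. \]
Then $[\eta]\geq c\,\Delta$ on $\W\cap[-b,b]^n$, with $c>0$. Since $x-i=-ie^{i\theta}/\cos\theta$, we also have $\int_{-b}^b\eta_j(x)(x-i)^{k-1}dx=0$. Let
\[ \phi_j(y)=\frac1{(k-1)!}\int_{-b}^b(y-x)_+^{k-1}\eta_j(x)\,dx,\qquad\psi_j(y)=\frac{\phi_j(y)}{1+y^2}. \]
On $[b,\infty)$ the function $\phi_j$ is a real polynomial that vanishes at $\pm i$. So $\psi_j$ is a polynomial there, of degree at most $k-3$. Consequently $\psi_j$, $y\psi_j$ and $y^2\psi_j$ are $k$-fold integrals of functions that are smooth on $[-b,b]$ and zero outside it.

Now define
\[ G_\varepsilon(y)=(1-\varepsilon)(1+y^2)\gamma(y)+\varepsilon\,(1+y^n,y,\dots,y^{n-1}),\qquad F_\varepsilon=\frac{[G_\varepsilon]}{\Delta}\,[\psi]. \]
The symmetric polynomial $[G_\varepsilon]/\Delta$ has degree at most two in each variable. So $F_\varepsilon$ is a linear combination of determinants $\det[y_j^{e_i}\psi_i(y_j)]$ with $0\le e_i\le2$. The corresponding $\Phi_\varepsilon$ is a polynomial in $\varepsilon$, whose coefficients are smooth and antisymmetric on $[-b,b]^n$ and zero elsewhere. These coefficients are bounded by $C|\Delta|$. Since $F_0=[\phi]$ and $\Phi_0=[\eta]$, we get $\Delta\Phi_\varepsilon\ge0$ for small $\varepsilon$.

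After translating $[-b,b]$ into $(0,\infty)$, we have a matrix $X$ in either of the cases (A) and (C). The density of $Y$ is proportional to $[G_\varepsilon][\psi]\prod w(y_j)$. The products of the components have growth of order at most $y^{n+k-2}$, so they are integrable against $w$, and this is a biorthogonal ensemble.

It remains to find a small $\varepsilon$ for which $F_\varepsilon$ is not decomposable. The relation \eqref{Pl} is polynomial in $\varepsilon$. If there is no such $\varepsilon$, then \eqref{Pl} holds for all $\varepsilon$, and in particular for
\[ F_1=[\psi]+(-1)^{n-1}[y\psi]. \]
Let $\Psi$ be the span of the $\psi_j$. Then $\dim(\Psi\cap y\Psi)\geq n-1$, so $\{f\in\Psi:yf\in\Psi\}$ has codimension at most one in $\Psi$. Imposing this condition $n-1$ times, we find $\omega\neq0$ with $\omega,y\omega,\dots,y^{n-1}\omega\in\Psi$. Therefore $\phi(y)$ is a multiple of $L\gamma(y)$ for all $y$, with a fixed matrix $L$. The same then holds for the polynomial that agrees with $\phi$ on $[b,\infty)$. This gives $F_0(y;y,t)\equiv0$, which contradicts Lemma \ref{diag} for the measure $\Delta[\eta]\,dx$.
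\end{proof}

\subsection{Laguerre and Gaussian tails}

\begin{proof}[Proof of Theorem \ref{tails}]
In case (A), put $\omega=\prod_j(1+y_j)^{-1}$ and
\[ F=\Delta(y)\,(1-\varepsilon^2\omega^2)\prod_j(y_j)_+^k=[y_+^k\gamma]-\varepsilon^2\big[y_+^k(1+y)^{-2}\gamma\big]. \]
Since $\Delta\omega=\pm[1,\dots,y^{n-2},(1+y)^{-1}]$, both functions $\Delta(1\pm\varepsilon\omega)$ are decomposable. So $\Delta F$ is a product of two determinants. The two spaces in the formula for $F$ meet in dimension $n-2$, so $F$ is not decomposable.

For $x>0$ and $0\le j<n$, the $k$th derivative of $x^{k+j}(1+x)^{-2}$ is $Q_j(x)/(1+x)^{k+2}$, with $\deg Q_j\le k+j$. The polynomial $[Q]/\Delta$ has degree at most $k$ in each variable. Hence $\Phi=C\Delta\,(1+O(\varepsilon^2))$ uniformly on $(0,\infty)^n$, as required.

In case (B), put $\omega=\prod_{j=1}^N(y_j-i)^{-1}$ and
\[ F=\Delta(y)\big(1-\varepsilon^2(\Real\omega)^2\big). \]
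As before, $\Delta(1\pm\varepsilon\Real\omega)$ is decomposable, so $\Delta F$ is a product of two determinants. For a quadratic polynomial $Q$, the function $\Delta/\prod Q(y_j)$ is a multiple of $[1,\dots,y^{N-3},1/Q,y/Q]$. Using this for $(y-i)^2$, $y^2+1$ and $(y+i)^2$, we get
\[ F=1\wedge\dots\wedge y^{N-3}\wedge\big(y^{N-2}\wedge y^{N-1}-\varepsilon^2\zeta\big), \]
where $\zeta\neq0$ is a $2$-vector in the span of $(y\pm i)^{-1}$ and $(y\pm i)^{-2}$. The $2$-vector in parentheses has nonzero exterior square, so $F$ is not decomposable.

Since $N-2\ge k$, every determinant here starts with $1,\dots,y^{k-1}$. So $\Phi-C\Delta$ is $\varepsilon^2$ times a fixed combination of determinants $[1,\dots,x^{n-3},\chi_1,\chi_2]$, where all derivatives of $\chi_1$ and $\chi_2$ are bounded on $\R$. Passing to divided differences shows that these are $O(|\Delta|)$. Hence $\Phi=C\Delta\,(1+O(\varepsilon^2))$ uniformly on $\R^n$.
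\end{proof}

\subsection{Restrictions and Ginibre matrices}
We end with the transformations of \cite[Theorems 3.2 and 2.1]{Kui}. The second example below is a Laguerre analogue of the familiar non-intersecting bridges with a Karlin--McGregor density \cite{KM}.

\begin{proposition}\label{others}
Let $n\geq2$. For each of the following transformations there is a bounded $X$, whose spectrum has a density but is not a polynomial ensemble, such that the spectrum of $Y$ is a biorthogonal ensemble.
\begin{itemize}
\item[(a)] $Y$ is the $(n-1)\times(n-1)$ corner of $UXU^*$, with $U$ Haar unitary.
\item[(b)] $Y=GX$, with $G$ an $(n+\nu)\times n$ complex Ginibre matrix, and the spectra are the squared singular values.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Take the density proportional to $\Delta\cdot(\Delta+\varepsilon[L_n,\dots,L_{2n-1}])$ on $[-1,1]^n$, where the $L_j$ are the Legendre polynomials and $\varepsilon>0$ is small. It is not a polynomial ensemble, since the two spaces meet only in $0$. By the proof of \cite[Theorem 3.2]{Kui}, a term $\Delta[f]$ contributes a multiple of $\Delta(y)\det[\int_{-\infty}^{y_j}f_i]$, with $y_n=+\infty$. The Legendre polynomials above have integral zero, so the second term contributes nothing. Hence $Y$ has the same spectral law as for $\varepsilon=0$.

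(b) Let $A,B$ be independent and uniformly distributed on the Hermitian matrices with spectrum in $[1,2]$. Let $S$ have the law of $A+B$ reweighted by $(\det S)^{-n-\nu}$, and put $X=S^{-1/2}$. Given $S$, the matrix $Z=Y^*Y$ has density proportional to $(\det S)^{n+\nu}(\det Z)^\nu e^{-\tr SZ}$. So its unconditional density is proportional to $(\det Z)^\nu(\E e^{-\tr AZ})^2$. By the Harish-Chandra--Itzykson--Zuber formula and the Andr\'eief identity, the eigenvalues of $Z$ have density proportional to
\[ [a](y)^2\prod_jy_j^\nu,\qquad a_j(y)=\int_1^2x^{j-1}e^{-xy}\,dx. \]
This is a biorthogonal ensemble.

If the spectrum of $X$ were a polynomial ensemble, then $[a]^2/\Delta$ would be decomposable by \cite[Theorem 2.1]{Kui}. By Lemma \ref{cross}, $a$ would be of Vandermonde type on an infinite subset of $[1,2]$. Then $a_2/a_1=-a_1'/a_1$ would be a rational function. This is impossible, since $a_1(y)=(e^{-y}-e^{-2y})/y$ has infinitely many complex zeros.
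\end{proof}

\end{document}
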